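# Bias and optimal bandwidth of the "Minkowski content"-based estimator beyond positive reach: edges, junctions and the critical Hölder exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the "Minkowski content"-based estimator of the mean density of an $n$-dimensional germ-grain model in $\mathbb R^d$, $0<n<d$. Camerlenghi and Villa expanded its bias to first order for grains with reach bounded from below. We keep smoothness and moment conditions of their type on the germ process and go beyond positive reach. For all compact grains whose local Minkowski content equals their Hausdorff measure, we bound the bias by a multiscale integral of flatness coefficients. Under an integrability condition on this bound, we find the first order term for a class of grains containing the sets of positive reach, the boundaries of all convex bodies, and the piecewise $C^{1,\alpha}$ complexes without cusps, for $\alpha>1/3$. Its geometric part is an explicit integral over the edges of the grains. This gives the optimal bandwidth whenever the first order term and the mean density are nonzero. The exponent $1/3$ is sharp in every dimension and codimension.

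**Keywords:** density estimator, random closed set, Minkowski content, tube formula, beta numbers

**AMS Classification:** Primary 62G07; Secondary 60D05, 28A75

## 1 Introduction

Random systems of fibres and surfaces are modelled by random closed sets $\Theta_n\subset\mathbb R^d$ of dimension $0<n<d$. Their basic characteristic is the mean density $\lambda$, the Lebesgue density of $A\mapsto\mathbb E\,\mathcal H^n(\Theta_n\cap A)$. The "Minkowski content"-based estimator of $\lambda(x)$ [1, 20, 21] counts how many of $N$ independent copies of $\Theta_n$ hit a ball of radius $r$ around $x$. Its variance is elementary, so the choice of $r$ depends on understanding the bias.

Camerlenghi and Villa [6, Theorems 3 and 4] proved that the bias has the form $\mathcal B(x)r+o(r)$ for germ-grain models whose grains have reach larger than a fixed $R>0$. Deviation principles and asymptotic normality were obtained afterwards in [5]. We know of no more general expansion of the bias.

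Positive reach is a severe restriction. It excludes a fibre with a corner, a triple junction, the surface of a cube, and every closed $C^1$ manifold which is not $C^{1,1}$. Some restriction is unavoidable. Although a Steiner-type formula holds for all closed sets [15], the parallel volume of a union of two convex bodies can already be far from a polynomial [8].

Under the assumptions on the germ process listed in Section 2, we prove the following.

1. If the Minkowski content of the grains equals $\mathcal H^n$ locally, the bias is bounded in terms of an explicit flatness integral $\mathcal E_Z(r)$. No further regularity of the grains is needed.
2. The expansion $\mathcal B(x)r+o(r)$ holds, with an explicit coefficient, for a class of grains that we call tame, provided $\sup_r\mathcal E_Z(r)/r$ is suitably integrable. This contains both theorems of [6]. Boundaries of convex bodies are tame, and so are piecewise $C^{1,\alpha}$ complexes without cusps if $\alpha>1/3$.
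3. For $C^{1,1/3}$ grains the formula can fail. For $C^{1,\alpha}$ grains with $\alpha<1/3$, the bias can have exact order $r^{2\alpha/(1-\alpha)}$.

The closest geometric results are these. For planar domains, the corner term in the parallel area was found by Azaïs and Pham [3] for piecewise $C^2$ boundaries, and refined by Cholaquidis [7] for piecewise $C^{1,1}$ boundaries. The latter paper also treats isolated conical points in $\mathbb R^d$. The exponent $2\alpha/(1-\alpha)$, and with it the value $1/3$, occurs in an estimate of Borrelli, Follet and Thibert [4] for the generalized gradient of the distance to a $C^{1,\alpha}$ manifold. Square sums of flatness coefficients are known to bound Minkowski contents up to constants [11]. Here we need the rate at which the content is approached.

Our proof borrows several tools: the flatness coefficients of Jones [16], in the bilateral form of David and Semmes [9]; a stopping time in the style of [9, 10]; the description of an approximating manifold as a zero set, as in [14]; and the cancellation of odd terms in Weyl's formula [22].

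Section 2 fixes notation and assumptions. Section 3 states the general results, Section 4 treats particular classes of grains, and Section 5 contains some remarks. All proofs are in Section 6. The Appendix recalls facts on sets with positive reach.

## 2 Basics and notation

Throughout, $0<n<d$ and $m:=d-n$. We write $|A|$ for Lebesgue measure and $b_k$ for the volume of the unit ball of $\mathbb R^k$. Closed and open balls are $B_t(x)$ and $U_t(x)$, and $A_{\oplus r}:=\{\operatorname{dist}(\cdot,A)\le r\}$. The constants hidden in $\lesssim$ depend only on $d$.

Let $\Theta_n=\bigcup_{(x_i,s_i)\in\Psi}(x_i+Z(s_i))$ be a random closed set with nonempty compact grains $Z(s)$, $s\in\mathbf K$. The marked point process $\Psi$ has intensity measure $f(y,s)\,dy\,Q(ds)$ and second factorial moment measure $g(y,s,y',s')\,dy\,dy'\,Q_{[2]}(d(s,s'))$. As in [6], we use the following version of the mean density (see [21, Proposition 5]):
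$$\lambda(x)=\int_{\mathbf K}\int_{Z(s)}f(x-y,s)\,\mathcal H^n(dy)\,Q(ds).\tag{1}$$
Fix $x$. Let $Y_r$ be the number of translated grains hitting $B_r(x)$, and let $p_r:=\mathbb P(Y_r\ge1)$. The estimator $(Nb_mr^m)^{-1}\#\{i\le N:\Theta_n^i\cap B_r(x)\neq\emptyset\}$ has
$$\operatorname{Bias}(r)=\frac{p_r}{b_mr^m}-\lambda(x),\qquad \operatorname{Var}_N(r)=\frac{p_r(1-p_r)}{Nb_m^2r^{2m}}.\tag{2}$$

**Admissible sets.** For nonempty compact $Z$ with $\mathcal H^n(Z)<\infty$ put
$$\Delta_r(Z,\varphi):=r^{-m}\int_{Z_{\oplus r}}\varphi\,dy-b_m\int_Z\varphi\,d\mathcal H^n,\qquad V_Z:=\sup_{0<r\le1}r^{-m}|Z_{\oplus r}|.$$
We call $Z$ *admissible* if $\Delta_r(Z,\varphi)\to0$ as $r\downarrow0$ for every continuous $\varphi$. Then $b_m\mathcal H^n(Z)\le V_Z<\infty$.

Grains satisfying condition (A1) of [6, 21], which is used there to prove consistency, are admissible [20, Theorem 3.5]. So is every compact Lipschitz image of a bounded subset of $\mathbb R^n$, because each of its closed subsets has Minkowski content equal to its $\mathcal H^n$-measure [13, 3.2.39].

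**Flatness.** With $P$ ranging over affine $n$-planes and $\sup\emptyset=0$, let
$$e_Z(x,t):=\min_P\max\Big\{\sup_{z\in Z\cap U_t(x)}\operatorname{dist}(z,P),\ \sup_{p\in P\cap U_t(x)}\operatorname{dist}(p,Z)\Big\},\qquad\beta_Z:=\frac{e_Z}{t}.\tag{3}$$
A minimizing plane is called *optimal*. The function $e_Z(x,t)$ is lower semicontinuous in $(Z,x,t)$ and increases with the ball $U_t(x)$. Moreover $\beta_Z\le2$, and $\beta_Z=0$ unless $\operatorname{dist}(x,Z)<t$. For $U\subset\mathbb R^d\times(0,\infty)$ define
$$\mathcal E_Z(r;U):=\iint_U\min\Big\{\beta_Z^2,\frac{r^2\beta_Z^4}{t^2}\Big\}\frac{dx\,dt}{t^{m+1}},\qquad\mathcal E_Z(r):=\mathcal E_Z(r;\mathbb R^d\times(0,1)).\tag{4}$$

**Edges.** A *book* is a set $\mathcal C=V+\mathcal C_0$. Here $V$, the *spine*, is an $(n-1)$-dimensional subspace, and $\mathcal C_0=\{0\}\cup\mathbb R_+v_1\cup\dots\cup\mathbb R_+v_k$ for distinct unit vectors $v_l\in V^\perp$. The integer $k\ge0$ is the number of *pages*. Let $H_l:=\{z\in V^\perp:\langle z,v_l\rangle\ge0,\ \operatorname{dist}(z,\mathbb Rv_l)\le1\}$ and
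$$\kappa(\mathcal C):=\int_{V^\perp}\Big(\mathbf 1_{\{\operatorname{dist}(z,\mathcal C_0)\le1\}}-\sum_{l=1}^k\mathbf 1_{H_l}(z)\Big)dz.\tag{5}$$
The integrand has bounded support. For $k=0,1,2$ respectively,
$$\kappa=b_{m+1},\qquad\kappa=\frac{b_{m+1}}2,\qquad\kappa=\frac{b_{m+1}}\pi\Big(\frac\theta2-\tan\frac\theta2\Big),\tag{6}$$
where $\theta$ is the angle between $v_1$ and $-v_2$. In the last case the half-cylinders miss a wedge of angle $\theta$ of the unit ball, and they overlap in volume $2b_{m-1}\tan(\theta/2)/(m+1)=b_{m+1}\tan(\theta/2)/\pi$. In particular, planes have $\kappa=0$.

We say that $Z$ has *tangent book* $\mathcal C$ at $y$ if, as $r\downarrow0$, the distance function of $(Z-y)/r$ converges to that of $\mathcal C$, and $\mathcal H^n|_{(Z-y)/r}\to\mathcal H^n|_{\mathcal C}$ vaguely. We then set $\kappa_Z(y):=\kappa(\mathcal C)$. At all other points $\kappa_Z:=0$.

**Definition 1.** An admissible set $Z$ is *tame* if $\mathcal E_Z(r)=O(r)$ and there are numbers $c_i\in(0,1)$ and compact sets $\Sigma_1\subset\Sigma_2\subset\dots\subset Z$, each covered by finitely many $(n-1)$-dimensional Lipschitz graphs (points, if $n=1$), such that:

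- **(T1)** for each $i$, $\sup_{y\in\Sigma_i,\,t\le1}t^{-n}\mathcal H^n(Z\cap B_t(y))<\infty$, and at $\mathcal H^{n-1}$-a.e. $y\in\Sigma_i$ there is a tangent book whose spine is the approximate tangent space $T_y\Sigma_i$;
- **(T2)** $\kappa_Z$ is $\mathcal H^{n-1}$-integrable and vanishes $\mathcal H^{n-1}$-a.e. outside $\bigcup_i\Sigma_i$;
- **(T3)** $\varepsilon_i:=\limsup_{r\downarrow0}r^{-1}\mathcal E_Z\big(r;\{t<c_i\min(1,\operatorname{dist}(x,\Sigma_i))\}\big)$ tends to $0$ as $i\to\infty$.

**Assumptions.** Let $\|f\|_s$ be the supremum of $f(\cdot,s)+|\nabla f(\cdot,s)|$ on $(x-Z(s))_{\oplus2}$. Let $\|g\|_{s,s'}$ be the supremum of $g(\cdot,s,\cdot,s')$ on $(x-Z(s))_{\oplus1}\times(x-Z(s'))_{\oplus1}$.

- **(H1)** Each $Z(s)$ is admissible, $f(\cdot,s)\in C^1$, and $\int V_{Z(s)}\|f\|_s\,Q(ds)<\infty$.
- **(H2)** Each $g(\cdot,s,\cdot,s')$ is continuous, and $I_g:=\int V_{Z(s)}V_{Z(s')}\|g\|_{s,s'}\,dQ_{[2]}<\infty$.
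- **(H3)** Each $Z(s)$ is tame, and $\int\sup_{r\le1}\big(\mathcal E_{Z(s)}(r)/r\big)\|f\|_s\,Q(ds)<\infty$.
- **(H4)** (used only if $m=1$) $\mathbb E[Y_r^2\mathbf 1_{\{Y_r\ge3\}}]=o(r^2)$.

For Boolean models, (H1) implies (H2) and (H4), since $Y_r$ is Poisson with mean $O(r^m)$. If all grains are congruent to one of finitely many tame sets, (H1) implies (H3).

## 3 Optimal bandwidth: the general case

The statistical results rest on the following tube formula.

**Theorem 2.** *Let $Z$ be admissible and $\varphi\in C^1(\mathbb R^d)$.*

*(a) For $0<r\le1$,*
$$|\Delta_r(Z,\varphi)|\lesssim\big(\mathcal E_Z(r)+rV_Z\big)\sup_{Z_{\oplus2}}(|\varphi|+|\nabla\varphi|).$$

*(b) If $Z$ is tame, then*
$$\int_{Z_{\oplus r}}\varphi\,dy=b_mr^m\int_Z\varphi\,d\mathcal H^n+r^{m+1}\int_Z\kappa_Z\varphi\,d\mathcal H^{n-1}+o(r^{m+1}).$$

*Proof.* See Section 6. □

Define
$$\mathcal A(x):=\frac1{b_m}\int_{\mathbf K}\int_{Z(s)}\kappa_{Z(s)}(y)f(x-y,s)\,\mathcal H^{n-1}(dy)\,Q(ds)$$
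and, as in [6],
$$\mathcal A_3(x):=\int_{\mathbf K^2}\int_{Z(s)}\int_{Z(s')}g(x-y,s,x-y',s')\,\mathcal H^n(dy')\,\mathcal H^n(dy)\,dQ_{[2]}.$$
Put $\mathcal B(x):=\mathcal A(x)$ if $m>1$, and $\mathcal B(x):=\mathcal A(x)-\mathcal A_3(x)$ if $m=1$.

**Theorem 3.** *Assume (H1) and (H2).*

*(a) For $0<r\le1$,*
$$|\operatorname{Bias}(r)|\lesssim\int_{\mathbf K}\big(\mathcal E_{Z(s)}(r)+rV_{Z(s)}\big)\|f\|_s\,Q(ds)+I_gr^m.$$

*(b) Assume also (H3). If $m>1$, then*
$$\operatorname{Bias}(r)=\mathcal B(x)\,r+o(r).\tag{7}$$
*If $m=1$, then (7) holds if and only if (H4) holds.*

*Proof.* See Section 6. □

**Corollary 4.** *Assume (H1)–(H3), and (H4) if $m=1$. Let $\lambda(x)>0$ and $\mathcal B(x)\ne0$, and put*
$$r_N^o:=\Big(\frac{m\,\lambda(x)}{2Nb_m\mathcal B(x)^2}\Big)^{1/(m+2)}.$$
*Then, for some $r_0>0$, the mean square error satisfies $MSE_N(r_N^o)/\inf_{r\le r_0}MSE_N(r)\to1$ as $N\to\infty$.*

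*Proof.* See Section 6. □

## 4 Optimal bandwidth: particular cases

### 4.1 Grains with positive reach

**Proposition 5.** *A nonempty compact set $Z$ of dimension at most $n$ and reach larger than $R>0$ is tame, and*
$$V_Z+\sup_{r\le1}\mathcal E_Z(r)/r\le C(d,R)\,|Z_{\oplus1}|.$$

*Proof.* See Section 6. □

Under assumption (R) of [6] one has $|Z(s)_{\oplus1}|\le C\mathcal H^n(\Xi(s))$, in the notation of [6, (27)]. Their conditions (M2) and $(\overline{A3})$ therefore give (H1)–(H3). Their condition (M4) gives (H4), by [6, (42)].

Thus Theorems 3 and 4 of [6] are special cases of Theorem 3(b). Their coefficient, $\mathcal A_1-\mathcal A_2$ for $m>1$ and $\mathcal A_1$ for $m=1$, equals $\mathcal A(x)$, in which no derivative of $f$ appears.

### 4.2 Piecewise smooth grains

Let $\mathcal P$ be the union of the simplices of a finite $n$-dimensional Euclidean simplicial complex. Let $\Phi:\mathcal P\to\mathbb R^d$ be bi-Lipschitz and of class $C^{1,\alpha}$ on each closed simplex. We call $\Phi(\mathcal P)$ a *$C^{1,\alpha}$ complex*. Boundaries, creases and junctions of any order are allowed. The bi-Lipschitz condition excludes cusps.

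**Proposition 6.** *A $C^{1,\alpha}$ complex $Z$ is admissible. It is tame if $\alpha>1/3$. If $0<\alpha\le1/3$, then $\mathcal E_Z(r)=O(r^{2\alpha/(1-\alpha)})$.*

*Proof.* See Section 6. □

**Example.** Take a planar Boolean model of constant intensity $c$ whose grains are randomly rotated boundaries of the unit square. Then $\lambda=4c$, $\mathcal A=c(\pi-4)/2$ and $\mathcal A_3=16c^2$. Hence $r_N^o=\big(Nc\,(2-\pi/2+16c)^2\big)^{-1/3}$.

### 4.3 Boundaries of convex bodies

Here $n=d-1$. No smoothness is assumed, and the edges may be dense.

**Proposition 7.** *The boundary $Z$ of a compact convex set with interior points is tame. The quantities $V_Z$ and $\sup_{r\le1}\mathcal E_Z(r)/r$ are bounded in terms of $d$, a lower bound for the inradius and an upper bound for the diameter. Moreover, $\kappa_Z=\theta/2-\tan(\theta/2)$ holds $\mathcal H^{d-2}$-a.e., where $\theta(y)$ is the largest angle between outer normals at $y$.*

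*Proof.* See Section 6. □

### 4.4 Rough grains

**Theorem 8.** *Let $0<n<d$, $0<\alpha\le1/3$ and $q:=2\alpha/(1-\alpha)$. There is a $C^{1,\alpha}$ embedded $n$-cube $Z\subset\mathbb R^d$ such that the Boolean model with intensity $1$ and grain $Z$ has the following property.*

*(a) If $\alpha=1/3$, then $\limsup_{r\downarrow0}\operatorname{Bias}(r)/r<\mathcal B(x)$.*

*(b) If $\alpha<1/3$, there are $c,C,r_0>0$ with $-Cr^q\le\operatorname{Bias}(r)\le-cr^q$ for all $r\le r_0$. Consequently $\inf_{r\le r_0}MSE_N(r)$ has exact order $N^{-2q/(2q+m)}$, which is slower than $N^{-2/(2+m)}$.*

*Proof.* See Section 6. □

## 5 Concluding remarks

The exponent $1/3$ can be read off (4). If $\beta_Z\approx t^\alpha$, the two terms of the minimum balance at $t=r^{1/(1-\alpha)}$, where the apparent curvature $\beta_Z/t$ reaches $1/r$. Their common value $r^{2\alpha/(1-\alpha)}$ is $o(r)$ exactly when $\alpha>1/3$.

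We do not claim that tameness is necessary for (7). When $\mathcal B(x)=0$, Theorem 3(b) only says that the bias is $o(r)$, and it does not identify an optimal bandwidth. As in [6], $r_N^o$ depends on the unknown model.

## 6 Proofs of the main results

### Two local estimates

The main step compares the radii $r$ and $r/2$. Fix $L:=10^4$, write $e=e_Z$, and put
$$G_r(x,t):=\min\{r^2e(x,t)^4/t^6,\ e(x,t)/r\}.$$

**Lemma 9.** *Let $Z$ be nonempty and compact, and $0<r\le1$. Let $\varphi\in C^3$ be supported in $B_1(0)$, with $|D^k\varphi|\le1$ for $0\le k\le3$. Then*
$$\Big|r^{-m}\int_{Z_{\oplus r}}\varphi-(r/2)^{-m}\int_{Z_{\oplus r/2}}\varphi\Big|\lesssim J:=r^2+\int_0^{10L}\!\!\int_{B_{10L}(0)}G_r(x,t)\frac{dx\,dt}{t^{m+1}}.$$

*Proof.* We replace the flat part of $Z$ by a manifold $M_0$ whose curvature is much smaller than $1/r$. We then deform it through manifolds $M_u$, $u\in[0,1]$, into one of bounded curvature. The number $\varepsilon>0$ below is small and depends only on $d$. Constants multiplying $\varepsilon$ do not depend on it.

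For a plane $P$, let $\Pi_P$ be the orthogonal projection onto its normal space, and let $F_P(x):=\Pi_P(x-p)$, $p\in P$. We shall use the following observation.

**(P)** Let $\operatorname{dist}(x,Z)\le t$. Suppose that, for the ball $U_{4t}(x)$, the maximum in (3) is at most $\eta t\le t/2$ for both $P$ and $P'$. Then $\|\Pi_P-\Pi_{P'}\|\lesssim\eta$, and $|F_P-F_{P'}|\lesssim\eta t$ on $B_{3t}(x)$.

Indeed, $P'\cap U_{3t}(x)$ is an $n$-disc of radius at least $t$ lying within $2\eta t$ of $P$.

**Step 1: a cutoff and a stopping scale.** Take a smooth partition of unity $\{\theta_j\}$ on $\mathbb R^d\times(0,\infty)$ with bounded overlap, such that
$$\operatorname{supp}\theta_j\subset B_{t_j}(x_j)\times[t_j/2,2t_j],\qquad|D^k\theta_j|\le C_kt_j^{-k}.$$
Let $\chi$ be the sum of those $\theta_j$ for which $e(x_j,Lt_j)\le\varepsilon t_j$. By monotonicity of $e$,
$$\begin{aligned}e(x,Lt/4)&\le2\varepsilon t&&\text{on }\operatorname{supp}\chi,\\ e(x,3Lt)&\ge\varepsilon t/2&&\text{on }\operatorname{supp}(1-\chi).\end{aligned}\tag{8}$$
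For $u\in[0,1]$ put $T:=r+u$, $\psi_u:=\varphi\,\chi(\cdot,T)$, and
$$S_u:=\{x\in B_1(0):(x,T)\in\operatorname{supp}\chi\},\qquad O_u:=\{\operatorname{dist}(\cdot,S_u)<20T\}\subset B_{41}(0).$$

Call $(z,t)$ *steep* if $t\le r$ and $e(z,t)>\varepsilon t^2/r$. Let $\tau(x)$ be the supremum of $r^4$ and of the numbers $t-|x-z|$ over all steep pairs. Then $\tau$ is 1-Lipschitz and $r^4\le\tau\le r$.

Let $\sigma(x,u)$ be a small dimensional multiple of the regularized distance [19, Chapter VI, Theorem 2] from $(x,-u)$ to the epigraph of $\tau$. It is smooth and satisfies, with derivatives taken in $(x,u)$,
$$c_0(\tau(x)+u)\le\sigma\le\tau(x)+u\le T,\qquad|D\sigma|\le\tfrac1{100},\qquad|D^k\sigma|\le C_k\sigma^{1-k}.$$
We claim that
$$e(x,t)\lesssim\varepsilon t^2/T\qquad\text{for }x\in O_u,\quad\sigma(x,u)\le t\le2000T.\tag{9}$$
If $t\ge c_0T/4$, this follows from (8). Otherwise $t':=2t/c_0$ satisfies $\tau(x)+u<t'<T/2$. Then $u<r$ and $t'<r$, and $(x,t')$ is not steep. Thus $e(x,t)\le\varepsilon t'^2/r$, which gives (9).

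**Step 2: the manifolds.** Let $P_j$ be optimal for $U_{50t_j}(x_j)$. Put $F:=\sum_j\theta_jF_{P_j}$. Let $\Pi$ be the spectral projection of $\sum_j\theta_j\Pi_{P_j}$ for the eigenvalues above $1/2$. Define
$$\widetilde M_u:=\{y:\operatorname{dist}(y,Z)<\sigma(y,u),\ (\Pi F)(y,\sigma(y,u))=0\},\qquad M_u:=\widetilde M_u\cap O_u.$$

Fix $x\in O_u$ with $\operatorname{dist}(x,Z)\le\sigma:=\sigma(x,u)$. Let $P$ be optimal for $U_{200\sigma}(x)$. By (9),
$$\gamma:=e(x,200\sigma)/\sigma\lesssim\varepsilon\sigma/T\le\varepsilon.$$
Let $x'\in B_{3\sigma}(x)$ and $u'\in[0,1]$ with $|u'-u|\le\sigma$. Every $j$ active at $(x',\sigma(x',u'))$ satisfies
$$U_{4\sigma}(x)\subset U_{50t_j}(x_j)\subset U_{200\sigma}(x),$$
so (P) applies to $P$ and $P_j$ with $t=\sigma$ and $\eta=\gamma$. The spectral projection is a smooth function of the matrix near $\Pi_P$, and $\sum\theta_j=1$. Hence $\|\Pi-\Pi_P\|\lesssim\gamma$, and
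$$\big|D^k_{x',u'}\big[(\Pi F)(x',\sigma(x',u'))-F_P(x')\big]\big|\lesssim\gamma\sigma^{1-k},\qquad k=0,1,2.$$

Since $\Pi_P$ is injective on the range of $\Pi$, the equation $\Pi F=0$ is equivalent to $\Pi_P\Pi F=0$. By the implicit function theorem, its solutions in $B_{2\sigma}(x)$ form a graph over $P$. The graph function $w$ is smooth, also in $u'$, and
$$|w|/\sigma+|\nabla w|+|\partial_{u'}w|+\sigma|\nabla^2w|\lesssim\gamma.$$
Points of this graph are within $C\gamma\sigma$ of $Z$, so they satisfy the distance condition in the definition of $\widetilde M_{u'}$.

It follows that $M_u$ is a smooth $n$-manifold, relatively closed in $O_u$, which locally moves smoothly with $u$. Let $A$ be its second fundamental form and $X$ its normal velocity. With $\gamma$ and $\sigma$ evaluated at the point considered,
$$|A|\lesssim\gamma/\sigma\lesssim\varepsilon/T,\qquad|X|\lesssim\gamma.\tag{10}$$
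For $y\in M_u$ and $z\in Z\cap O_u$ we also have
$$\operatorname{dist}(y,Z)\lesssim\varepsilon\sigma(y,u)^2/T,\qquad\operatorname{dist}(z,\widetilde M_u)\lesssim\varepsilon\sigma(z,u)^2/T.\tag{11}$$

Next let $y,y'\in M_u$, $t:=|y-y'|\le12T$ and $\sigma:=\sigma(y,u)$. We claim that
$$\operatorname{dist}(y'-y,T_yM_u)\lesssim\varepsilon t^2/T.$$
For $t\le\sigma$ this follows from the bound on $\nabla^2w$. For $t>\sigma$, take optimal planes for the balls about $y$ of radii $R_i=200\cdot2^i\sigma$, $i\ge0$, up to the first $R_i\ge4t$. By (P) and (9), consecutive planes make an angle $\lesssim\varepsilon R_i/T$. Hence $T_yM_u$ makes an angle $\lesssim\varepsilon t/T$ with the last plane. By (11) and (9), both $y$ and $y'$ lie within $C\varepsilon t^2/T$ of that plane. This proves the claim.

Consequently, for all $y,y'\in M_u$ and $v\perp T_yM_u$ with $|v|\le3T$,
$$|y+v-y'|^2\ge|v|^2+\tfrac12|y-y'|^2.\tag{12}$$
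(If $|y-y'|>12T$, use the Cauchy–Schwarz inequality.) So the map $(y,v)\mapsto y+v$ is injective for $|v|\le3T$. Its Jacobian $\det(I-A_v)$, where $A_v$ is the shape operator, lies in $[1/2,2]$. Comparing volumes gives
$$\mathcal H^n(M_u\cap B_t(z))\lesssim t^n\qquad(z\in\mathbb R^d,\ t\le3T).\tag{13}$$

**Step 3: comparison of $Z$ with $M_0$.** For $\rho\in\{r/2,r\}$ define
$$W_\rho(u):=\rho^{-m}\int_{M_u}\int_{v\perp T_yM_u,\,|v|\le\rho}\psi_u(y+v)\det(I-A_v)\,dv\,\mathcal H^n(dy).$$
By (11), every $x\in S_0\cap Z_{\oplus r}$ has a nearest point in $M_0$. It can thus be written as $x=y+v$ with $y\in M_0$, $v$ normal and $|v|\le2r$. For any $x\in S_0$ of this form we claim that
$$\big|\operatorname{dist}(x,Z)-|v|\big|\lesssim\varepsilon\tau(y)^2/r.\tag{14}$$
The upper bound on $\operatorname{dist}(x,Z)$ follows from (11). For the lower bound let $z\in Z$ be nearest to $x$, so that $|z-x|\le3r$. By (11) there is $y'\in M_0$ with $|z-y'|\le C\varepsilon\tau(z)^2/r\le\tau(z)/2$. Since $\tau$ is 1-Lipschitz,
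$$|z-y'|\lesssim\varepsilon\big(\tau(y)^2+|y-y'|^2\big)/r.$$
As $|x-y'|\le4r$, (12) gives $|x-y'|\ge|v|+|y-y'|^2/(12r)$. For small $\varepsilon$, (14) follows. From now on $\varepsilon$ is fixed.

In normal coordinates, (14) yields
$$\Big|\rho^{-m}\int_{Z_{\oplus\rho}}\varphi-W_\rho(0)\Big|\lesssim r^{-m}\big|\{x\in B_1(0):\chi(x,r)\ne1\}\big|+\int_{M_0}\frac{\tau^2}{r^2}\,d\mathcal H^n.\tag{15}$$

Put
$$h(y,t):=G_r(y,4Lt)+r^2t\,\mathbf 1_{\{\operatorname{dist}(y,Z)<t\}}.$$
For $y\in M_0$ we have
$$\frac{\tau(y)^2}{r^2}\lesssim\int_0^{2r}h(y,t)\frac{dt}t.\tag{16}$$
Indeed, if $\tau(y)=r^4$, then $h(y,t)\ge r^6$ for $t\in[r^4,2r^4]$. Otherwise there is a steep pair $(z,t_0)$ with $t_0-|y-z|>\tau(y)/2$. For $t\in[t_0,2t_0]$ we then have $e(y,4Lt)>\varepsilon t_0^2/r$, so $h(y,t)\gtrsim t_0^2/r^2\gtrsim\tau(y)^2/r^2$.

**Step 4: the deformation.** Let $D(u):=W_r(u)-W_{r/2}(u)$. For a weight $\psi$ and $y\in M_u$, write $[\psi]_k:=\sup_{B_r(y)}|D^k\psi|$. The function
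$$a(\rho):=\int_{v\perp T_yM_u,\,|v|\le1}\psi(y+\rho v)\det(I-\rho A_v)\,dv$$
is even, and $r|A|\le1$. Therefore
$$|a(r)-a(r/2)|\lesssim r^2\sum_{k=0}^2[\psi]_k|A|^{2-k}.\tag{17}$$
Together with (10) and (13), this gives $|D(1)|\lesssim r^2$.

Only points within distance $r$ of $S_u$ contribute to $W_\rho(u)$. As $\{(x,u):x\in S_u\}$ is compact, these points stay in a fixed compact subset of $O_u$ when the parameter varies slightly. We may thus differentiate by the transport theorem.

At a boundary point $y+\rho\nu$ of the normal tube, $|\nu|=1$, the outer normal is $\nu$, the normal velocity is $\langle X,\nu\rangle$, and the area element is $\rho^{m-1}\det(I-\rho A_\nu)$. So $W_\rho'(u)$ is the sum of two terms. The first is $W_\rho(u)$ with the weight $\partial_u\psi_u$ in place of $\psi_u$. The second is $\int_{M_u}\rho^{-1}\tilde a(\rho)\,d\mathcal H^n$, where
$$\tilde a(\rho):=\int_{\nu\perp T_yM_u,\,|\nu|=1}\psi_u(y+\rho\nu)\det(I-\rho A_\nu)\langle X,\nu\rangle\,\mathcal H^{m-1}(d\nu).$$
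The function $\tilde a$ is odd. By Taylor's formula,
$$\Big|\frac{\tilde a(r)}r-\frac{\tilde a(r/2)}{r/2}\Big|\lesssim r^2|X|\sum_{k=0}^3[\psi_u]_k|A|^{3-k}.\tag{18}$$

We bound the integrand of $D'(u)$ by (17) and (18), in two cases.

- Suppose $B_r(y)\times\{T\}$ meets $\operatorname{supp}(1-\chi)$. We have $[\psi_u]_k\lesssim T^{-k}$ and $[\partial_u\psi_u]_k\lesssim T^{-k-1}$, so by (10) the integrand is $\lesssim r^2/T^3$. By (8), $e(y,4LT)\gtrsim T$. Hence $r^2/T^3\lesssim h(y,T)/T$.
- Otherwise $\psi_u=\varphi$ and $\partial_u\psi_u=0$ near $B_r(y)$. The integrand is then $\lesssim r^2+r^2\gamma^4/\sigma^3$. Put $t:=\tau(y)+u$, which is comparable to $\sigma$. Since $\gamma\lesssim\sigma/r$ and $e(y,4Lt)\ge\gamma\sigma$, we have $r^2\gamma^4/\sigma^2\lesssim G_r(y,4Lt)$. Also $\operatorname{dist}(y,Z)<t$. So the integrand is $\lesssim h(y,t)/t$.

Thus
$$|D'(u)|\lesssim\int_{M_u}\Big(\frac{h(y,r+u)}{r+u}+\frac{h(y,\tau(y)+u)}{\tau(y)+u}\Big)\mathcal H^n(dy).\tag{19}$$

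**Step 5: integration.** Put
$$h^*(z,t):=G_r(z,5Lt)+r^2t\,\mathbf 1_{\{\operatorname{dist}(z,Z)<2t\}},\qquad J^*:=r^2+\int_0^2\!\!\int_{B_{50}(0)}h^*(z,t)\frac{dz\,dt}{t^{m+1}}.$$
Let $t(\cdot)$ be 1-Lipschitz with $0<t(\cdot)\le\min(2,2T)$. If $|z-y|\le t(y)/100$, then $h(y,t(y))\lesssim h^*(z,t(z))$. Average over these $z$ and use Fubini's theorem and (13). This gives
$$\int_{M_u}\frac{h(y,t(y))}{t(y)}\,\mathcal H^n(dy)\lesssim\int_{B_{50}(0)}\frac{h^*(z,t(z))}{t(z)^{m+1}}\,dz.$$
Applied to (16), this bounds the last term of (15) by $CJ^*$. Applied to (19), with the substitutions $t=r+u$ and $t=\tau(z)+u$, it gives $\int_0^1|D'(u)|\,du\lesssim J^*$. Hence $|D(0)|\lesssim J^*$.

If $\chi(x,r)\ne1$, then (8) gives $h^*(x,t)\gtrsim1$ for $t\in[r,2r]$. So the first term on the right of (15) is also $\lesssim J^*$. This proves the lemma with $J^*$ in place of $J$.

**Step 6: $J^*\lesssim J$.** It remains to show that
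$$r^2\int_0^2t^{-m}|Z_{\oplus2t}\cap B_{50}(0)|\,dt\lesssim J.$$
Let $\delta<1/2$ be a small dimensional constant. Let $\mathcal X_k$ be a maximal $\delta^k$-separated subset of $Z\cap B_{54}(0)$, and put $a_k:=\delta^{k(n+1)}\#\mathcal X_k$. The integral is $\lesssim1+\sum_{k\ge0}a_k$.

Call $y\in\mathcal X_k$ *bad* if $e(y,\delta^k)>\delta^{k+1}$, and let $n_k$ be the number of bad points. By volume comparison, $U_{\delta^k}(y)$ contains at most $C\delta^{-d}$ points of $\mathcal X_{k+1}$, and at most $C\delta^{-n}$ if $y$ is not bad. Here $C$ does not depend on $\delta$. Choosing $C\delta\le1/2$, we get $a_{k+1}\le a_k/2+C'n_k\delta^{k(n+1)}$. Hence
$$\sum_ka_k\lesssim1+\sum_kn_k\delta^{k(n+1)}.$$
The sets $U_{\delta^k/2}(y)\times[2\delta^k,3\delta^k]$, for $k\ge0$ and bad $y\in\mathcal X_k$, are disjoint. On each of them
$$G_r\gtrsim\min\{r^2\delta^{-2k},\delta^k/r\}\ge r^2\delta^k.$$
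Therefore $r^2\sum_kn_k\delta^{k(n+1)}\lesssim J$. □

**Lemma 10.** *Let $Z$ be admissible and $0<r\le\ell$. Let $\varphi\in C^3$ be supported in $B_\ell(a)$, with $|D^k\varphi|\le\ell^{-k}$ for $0\le k\le3$. Then*
$$|\Delta_r(Z,\varphi)|\lesssim r^2\ell^{n-2}+\mathcal E_Z\big(r;B_{10L\ell}(a)\times(0,10L\ell)\big).$$

*Proof.* By translation and scaling we may take $a=0$ and $\ell=1$. Apply Lemma 9 to the radii $2^{-j}r$, $j\ge0$, and sum. By admissibility the differences add up to $\Delta_r(Z,\varphi)$. With $\xi:=r\beta_Z/t$ we have $G_r=\beta_Z^2\min\{\xi^2,1/\xi\}$. Hence $\sum_jG_{2^{-j}r}\lesssim\beta_Z^2\min\{1,\xi^2\}$, which is the minimum in (4). □

### Proof of Theorem 2

**(a)** Multiply $\varphi$ by a cutoff equal to $1$ on $Z_{\oplus1}$ and supported in $Z_{\oplus2}$. After normalizing, we may assume that $|\varphi|+|\nabla\varphi|\le1$ everywhere.

Let $\varphi_j$ be a mollification of $\varphi$ at scale $2^{-j}$, and choose $j_0\ge0$ with $r\le2^{-j_0}<2r$. Since $|\varphi-\varphi_{j_0}|\lesssim r$, this difference contributes at most $CrV_Z$. Write
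$$\varphi_{j_0}=\varphi_0+\sum_{j=1}^{j_0}(\varphi_j-\varphi_{j-1}).$$
The term of scale $\ell=2^{-j}$ has derivatives of order $k$ bounded by $C\ell^{1-k}$, for $0\le k\le3$. Split it by a lattice partition of unity into pieces supported in balls of radius $\ell$. At most $CV_Z\ell^{-n}$ of these balls meet $Z_{\oplus r}$, and their $10L$-fold dilates have bounded overlap. The scales $1\le t\le10L$ add at most $Cr^2V_Z$ to $\mathcal E_Z(r)$.

By Lemma 10, the term of scale $\ell$ contributes at most $C\ell\,(r^2\ell^{-2}V_Z+\mathcal E_Z(r))$. Summing over $j$ proves (a).

**(b)** By (a), the functionals $r^{-1}\Delta_r(Z,\cdot)$ are uniformly bounded in the $C^1$ norm. So we may assume that $\varphi\in C_c^\infty$ and $|D^k\varphi|\le1$ for $k\le3$.

Fix $i$, write $\Sigma=\Sigma_i$, and fix a large $K$. Let $\omega_r$ be the convolution of the indicator of $\Sigma_{\oplus2Kr}$ with a radial mollifier of radius $Kr$. It equals $1$ on $\Sigma_{\oplus Kr}$ and vanishes outside $\Sigma_{\oplus3Kr}$.

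Choose a finite union $\widetilde\Sigma\supset\Sigma$ of $(n-1)$-dimensional Lipschitz graphs over closed balls. For $y\in\widetilde\Sigma$ and $t\le1$, the measure $\mathcal H^{n-1}(\widetilde\Sigma\cap B_t(y))$ is comparable to $t^{n-1}$. In particular $|\Sigma_{\oplus t}|=O(t^{m+1})$.

*Away from $\Sigma$.* Put $\delta(x):=\min(1,\operatorname{dist}(x,\Sigma))$. Take a Whitney partition of unity on $\mathbb R^d\setminus\Sigma$ subordinate to balls $B_{\ell_j}(a_j)$, with $\ell_j=c_i\delta(a_j)/(40L)$. The sets $B_{10L\ell_j}(a_j)\times(0,10L\ell_j)$ lie in $\{t<c_i\delta(x)\}$, and their overlap is bounded in terms of $d$.

Balls meeting $\operatorname{supp}(1-\omega_r)$ have $\delta(a_j)\ge Kr/2$, so $\ell_j\ge r$ if $K$ is large. Balls on which $\omega_r$ is not constant have $\ell_j\le Kr$. Hence Lemma 10 applies, up to a dimensional factor, to each piece of $\varphi(1-\omega_r)$.

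Among the balls meeting $\operatorname{supp}\varphi$, there are $O(t^{1-n})$ with $\delta(a_j)\in[t,2t]$. Summing over dyadic $t\ge Kr/4$ gives $\sum_jr^2\ell_j^{n-2}\le C'r/K$, with $C'$ independent of $r$ and $K$. Therefore
$$\limsup_{r\downarrow0}r^{-1}|\Delta_r(Z,\varphi(1-\omega_r))|\lesssim\varepsilon_i+C'/K.\tag{20}$$

*Near $\Sigma$.* Let $\zeta$ be continuous and radial, with $\mathbf 1_{B_4(0)}\le\zeta\le\mathbf 1_{B_5(0)}$. Put
$$\zeta_{y,r}(x):=\zeta\Big(\frac{x-y}{Kr}\Big),\qquad w_r(x):=r^{1-n}\int_{\widetilde\Sigma}\zeta_{y,r}(x)\,\mathcal H^{n-1}(dy).$$
On $\operatorname{supp}\omega_r$, the function $w_r$ is bounded below uniformly for small $r$. By Fubini's theorem,
$$r^{-1}\Delta_r(Z,\varphi\omega_r)=\int_{\widetilde\Sigma}r^{-n}\Delta_r\Big(Z,\frac{\varphi\,\omega_r\,\zeta_{y,r}}{w_r}\Big)\mathcal H^{n-1}(dy).$$
The integrand vanishes unless $\operatorname{dist}(y,\Sigma)\le8Kr$. By (T1) it is bounded uniformly in $y$ and in small $r$.

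For a.e. $y\in\Sigma$ put $V:=T_y\Sigma$. By Rademacher's and Lebesgue's theorems, the distance function of $(\Sigma-y)/r$ converges to that of $V$, and $\mathcal H^{n-1}|_{(\widetilde\Sigma-y)/r}\to\mathcal H^{n-1}|_V$ vaguely. Hence, locally uniformly in $z$,
$$\omega_r(y+rz)\to\omega(\operatorname{dist}(z,V)/K),\qquad w_r(y+rz)\to\int_V\zeta((z-v)/K)\,dv.$$
Here $\omega$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[3,\infty)$.

Let $V+\mathcal C_0$ be the tangent book at $y$. Rescale, pass to the limit (the points at distance exactly $1$ from the book form a null set), and integrate along $V$. The integrand tends to $\varphi(y)\kappa_K(y)$, where
$$\kappa_K(y):=\int_{\{z\in V^\perp:\,\operatorname{dist}(z,\mathcal C_0)\le1\}}\omega(|z|/K)\,dz-k\,b_m\int_0^\infty\omega(t/K)\,dt$$
and $k$ is the number of pages. By dominated convergence,
$$r^{-1}\Delta_r(Z,\varphi\omega_r)\to\int_\Sigma\varphi\,\kappa_K\,d\mathcal H^{n-1}.$$

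On $H_l$, the difference $\omega(|z|/K)-\omega(\langle z,v_l\rangle/K)$ is $O(K^{-2})$ and is supported in a set of volume $O(K)$. So, up to an error $O(k/K)$, $\kappa_K(y)$ is the integral (5) with the extra weight $\omega(|z|/K)$. By (T1), $k$ is bounded on $\Sigma$.

The positive part of the integrand in (5) is at most $\mathbf 1_{B_1(0)}$. Its $L^1$ norm is thus at most $|\kappa_Z(y)|+2b_{m+1}$. By (T2), it follows that $\int_\Sigma\varphi\kappa_K\to\int_\Sigma\varphi\kappa_Z$ as $K\to\infty$. With (20) we obtain
$$\limsup_{r\downarrow0}\Big|r^{-1}\Delta_r(Z,\varphi)-\int_{\Sigma_i}\varphi\,\kappa_Z\,d\mathcal H^{n-1}\Big|\lesssim\varepsilon_i.$$
Let $i\to\infty$ and use (T2) and (T3). □

### Proof of Theorem 3

Campbell's formula and (1) give
$$\frac{\mathbb EY_r}{b_mr^m}-\lambda(x)=\frac1{b_m}\int_{\mathbf K}\Delta_r\big(Z(s),f(x-\cdot,s)\big)\,Q(ds).\tag{21}$$
Also
$$\mathbb E[Y_r(Y_r-1)]=\int_{\mathbf K^2}\int_{Z(s)_{\oplus r}}\int_{Z(s')_{\oplus r}}g(x-y,s,x-y',s')\,dy'\,dy\,dQ_{[2]}\le I_gr^{2m}.\tag{22}$$
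Since $0\le Y_r-\mathbf 1_{\{Y_r\ge1\}}\le Y_r(Y_r-1)/2$, part (a) follows from Theorem 2(a).

Assume (H3). By both parts of Theorem 2 and dominated convergence, (21) equals $\mathcal A(x)r+o(r)$. For $m>1$, (22) completes the proof.

Let $m=1$. By admissibility, the measures $r^{-1}\mathbf 1_{Z(s)_{\oplus r}}dy$ converge weakly to $2\mathcal H^n|_{Z(s)}$, and so their products converge too. By (H2) and dominated convergence, (22) equals $4\mathcal A_3(x)r^2+o(r^2)$. Now
$$\mathbf 1_{\{Y_r\ge1\}}=Y_r-\tfrac12Y_r(Y_r-1)+\tfrac12(Y_r-1)(Y_r-2)\mathbf 1_{\{Y_r\ge3\}}.$$
Hence
$$\operatorname{Bias}(r)=\mathcal B(x)r+\frac1{4r}\mathbb E\big[(Y_r-1)(Y_r-2)\mathbf 1_{\{Y_r\ge3\}}\big]+o(r).$$
For $Y\ge3$, the product $(Y-1)(Y-2)$ is comparable to $Y^2$. So (7) is equivalent to (H4). □

### Proof of Corollary 4

By (2) and (7), as $r\downarrow0$ and uniformly in $N$,
$$MSE_N(r)=(1+o(1))\Big(\mathcal B(x)^2r^2+\frac{\lambda(x)}{Nb_mr^m}\Big).$$
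The second factor is minimal at $r_N^o$. Choose $r_0$ so that the first factor is at least $1/2$ on $(0,r_0]$. Any radii $r_N\le r_0$ with $MSE_N(r_N)\le MSE_N(r_N^o)$ then tend to $0$, and the assertion follows. □

### Proof of Proposition 5

We may assume $R\le1$. We use (F1)–(F4) and the set $\Sigma$ from the Appendix. Constants $C$ depend on $d$ and $R$. By (F4), $Z$ is admissible. We take $\Sigma_i=\Sigma$ and $c_i=1/6$.

*Volume bounds.* By (F2), every normal cone contains an $m$-dimensional subspace. At points of $\Sigma$ it contains an $(m+1)$-dimensional half-space. To each point of a $t$-separated subset of $\Sigma$, $t\le1$, attach a normal half-disc of dimension $m+1$ and radius $R/4$. By (F1), these half-discs are $t/2$ apart. Their open $t/4$-neighbourhoods are disjoint subsets of $Z_{\oplus1}$, each of volume at least $t^{n-1}/C$. Hence
$$|\Sigma_{\oplus6t}|\le Ct^{m+1}|Z_{\oplus1}|.$$
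The same argument with $m$-discs at points of $Z$ gives $V_Z\le C|Z_{\oplus1}|$. With $m$-discs of radius $t\le R/4$, it shows that a $\delta$-separated subset of $Z\cap B_t(y)$, $\delta\le t$, has at most $C(t/\delta)^n$ points. Thus $\mathcal H^n(Z\cap B_t(y))\le Ct^n$.

*Tangent books.* By (F2) and (F3), the blow-ups of $Z$ at $y$ converge to $\operatorname{Tan}(Z,y)$ in both required senses. Off $\Sigma$ this cone is an $n$-plane. At a.e. $y\in\Sigma$ it is convex, has dimension at most $n$, contains $T_y\Sigma$, and is not an $n$-plane. So it is a book with spine $T_y\Sigma$ and at most one page. This proves (T1) and (T2).

*Flatness.* Let $t<R/2$, $\operatorname{dist}(x,\Sigma)>6t$ and $a\in Z\cap U_t(x)$. Put $P:=a+\operatorname{Tan}(Z,a)$. By (F2), $Z\cap U_t(x)$ lies within $2t^2/R$ of $P$.

Conversely, let $v\in\operatorname{Tan}(Z,a)$ be a unit vector, and put $\delta(\rho):=\operatorname{dist}(a+\rho v,Z)$ for $\rho<2t$. If $\delta(\rho)>0$, write $a+\rho v=a'+\delta(\rho)\nu$, where $a'$ is the nearest point of $Z$. Then $|a-a'|\le2\rho$, so $a'\notin\Sigma$ and $\nu\perp\operatorname{Tan}(Z,a')$. Since $\delta'(\rho)=\langle v,\nu\rangle$, (F2) gives
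$$|\rho\delta'-\delta|=|\langle a-a',\nu\rangle|\le2\rho^2/R.$$
On $\{\delta=0\}$ the left side vanishes a.e. As $\delta(\rho)/\rho\to0$ when $\rho\downarrow0$, integrating $(\delta/\rho)'$ yields $\delta(\rho)\le2\rho^2/R$. Thus $\beta_Z(x,t)\le8t/R$.

These pairs $(x,t)$, together with all pairs with $t\ge R/2$, contribute at most $Cr^2|Z_{\oplus1}|$ to $\mathcal E_Z(r)$. This gives (T3). The remaining pairs contribute at most
$$C|Z_{\oplus1}|\int_0^1\min\{1,r^2/t^2\}\,dt\le2Cr|Z_{\oplus1}|.\qquad\square$$

### Proof of Proposition 6

Constants may now depend on $Z$. As a compact Lipschitz image of a bounded subset of $\mathbb R^n$, $Z$ is admissible. Let $\Sigma_i=\Sigma$ be the image of the $(n-1)$-skeleton. It is covered by finitely many $(n-1)$-dimensional Lipschitz graphs. The density bound in (T1) holds because $\Phi$ is bi-Lipschitz.

Let $p$ be interior to an $(n-1)$-simplex. The differentials of $\Phi$ at $p$ map the adjacent $n$-simplices to pieces of half-planes with common boundary $T_{\Phi(p)}\Sigma$. These half-planes are distinct, again because $\Phi$ is bi-Lipschitz. By the area formula they form a tangent book. Their number is bounded and their mutual angles are bounded below, so $\kappa_Z$ is essentially bounded on $\Sigma$. Off $\Sigma$ it vanishes. Thus (T1) and (T2) hold.

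Let $c$ be small, $t<c\operatorname{dist}(x,\Sigma)$ and $\Phi(p)\in U_t(x)$. The part of $\mathcal P$ within distance $4\operatorname{Lip}(\Phi^{-1})t$ of $p$ is then an $n$-ball inside a single simplex. Taylor's formula gives $\beta_Z(x,t)\le Ct^\alpha$. For $\alpha<1/2$, these pairs contribute to $\mathcal E_Z(r)$ at most
$$C\int_0^1\min\{t^{2\alpha},r^2t^{4\alpha-2}\}\frac{dt}t\le Cr^{2\alpha/(1-\alpha)}.$$
The other pairs contribute $O(r)$, since $|\Sigma_{\oplus t/c}|\le Ct^{m+1}$. This proves the assertion for $\alpha\le1/3$. If $\alpha>1/3$, we may lower $\alpha$ into $(1/3,1/2)$. The displayed bound is then $o(r)$, which gives (T3) and $\mathcal E_Z(r)=O(r)$. □

### Proof of Proposition 7

Cover $Z$ by finitely many open sets in each of which it is the graph of a Lipschitz convex function $w$ over a ball of $\mathbb R^n$. The number of charts, their sizes, their Lipschitz constants and a Lebesgue number are controlled by the inradius and the diameter. So are $V_Z$ and the constants below. In particular, $Z$ is admissible.

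Let $\mu$ be the sum of the distributional Laplacians $\Delta w$, lifted to $Z$. It is a finite positive measure with $\mu(B_t(y))\le Ct^{n-1}$. Hence $\mu\ll\mathcal H^{n-1}$.

Let $l$ be an affine function supporting $w$ at $a$. The mean $\bar w(\rho)$ of $w-l\ge0$ over $\partial B_\rho(a)$ is convex in $\rho$ and vanishes at $0$. Thus
$$\bar w(\rho)\le\rho\,\bar w'(\rho+)=C\rho^{2-n}\Delta w(B_\rho(a)).$$
By subharmonicity, $w-l\le C\bar w(\rho)$ on $B_{\rho/2}(a)$. Using the graph of $l$ in (3), we obtain for small $t$
$$\beta_Z(x,t)\le Ct^{1-n}\mu(B_{C_1t}(x)).\tag{23}$$

Let $S$ be the Borel set of points of $Z$ with more than one supporting hyperplane. It is covered by countably many $(n-1)$-dimensional Lipschitz graphs (see [18, Proposition 5.4 and Remark 5.6]). Choose increasing compact sets $\Sigma_i\subset S$, each lying in finitely many of these graphs, which exhaust $S$ up to an $\mathcal H^{n-1}$-null set. Then $\mu(S\setminus\Sigma_i)\to0$.

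Take $c_i=c<\min(1,1/C_1)$. Apply (23) to one factor of $\beta_Z^2$, use monotonicity of $e_Z$ on the other, and interchange the integrals. As $d=n+1$,
$$t^{-2}\int_{\{x:\,t<c\operatorname{dist}(x,\Sigma_i)\}}\beta_Z(x,t)^2dx\le C\int_{Z\setminus\Sigma_i}\beta_Z(y,(C_1+1)t)\,\mu(dy).$$
With $\Sigma_i$ replaced by $\emptyset$, this shows that $t^{-2}\int\beta_Z^2\,dx\le C$. Off $S$ we have $\beta_Z(y,t)\to0$. So the upper limit of the right side as $t\downarrow0$ is at most $C\mu(S\setminus\Sigma_i)$.

The minimum in (4) is at most $4\beta_Z^2\min\{1,r^2/t^2\}$. The measures $r^{-1}\min\{1,r^2/t^2\}\,dt$ have mass at most $2$ and concentrate at $0$ as $r\downarrow0$. This proves $\mathcal E_Z(r)\le Cr$ and (T3).

The blow-ups of a convex function converge locally uniformly, and their gradients converge a.e. So the blow-ups of $Z$ converge, in both required senses, to the boundary of the support cone. Off $S$ this is a hyperplane. At a.e. $y\in\Sigma_i$ the cone contains $T_y\Sigma_i$, so its boundary is a book with two pages and angle $\theta(y)$. This gives (T1) and, by (6), the formula for $\kappa_Z$.

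Finally, $\theta$ is bounded away from $\pi$. By (23), at a.e. $y\in S$,
$$|\kappa_Z(y)|\le C\theta(y)\le C\liminf_{t\downarrow0}\beta_Z(y,t)\le C\limsup_{t\downarrow0}t^{1-n}\mu(B_t(y)).$$
The density comparison theorem [2, Theorem 2.56] gives $\int|\kappa_Z|\,d\mathcal H^{n-1}\le C\mu(Z)$, and (T2) follows. □

### Proof of Theorem 8

Let
$$w(\xi):=\sum_{j\ge0}2^{-j(1+\alpha)}\sin(2^j\xi),\qquad0\le\xi\le2\pi.$$
Its derivative is a Weierstrass function, so $w\in C^{1,\alpha}$. Let $\Gamma\subset\mathbb R^2\subset\mathbb R^{m+1}$ be its graph and $\ell$ its length. Put $Z:=\Gamma\times[0,1]^{n-1}$.

Let $w_k$ be the piecewise linear interpolant of $w$ with mesh $2\pi2^{-k}$. Its graph $\Gamma_k$ has length $\ell_k$, and $\Gamma\subset(\Gamma_k)_{\oplus h_k}$ with $h_k=C2^{-k(1+\alpha)}$.

On each mesh interval, $w_k'$ is the mean of $w'$, while $\cos(2^k\xi)$ has mean zero. Testing $w'-w_k'$ against this cosine gives $\|w'-w_k'\|_2^2\ge\pi2^{-2k\alpha}$. Since $p\mapsto\sqrt{1+p^2}$ is uniformly convex on bounded intervals,
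$$\ell-\ell_k\ge c\,2^{-2k\alpha}.$$

The $\rho$-neighbourhoods of consecutive segments share a ball of radius $\rho$. Hence
$$|(\Gamma_k)_{\oplus\rho}|\le b_m\rho^m\ell_k+b_{m+1}\rho^{m+1},$$
which is the polygonal Euclidean form of Naiman's inequality [17]. Take $\rho=r+h_k$. For $h_k\le r\le1$ we obtain
$$|\Gamma_{\oplus r}|\le b_mr^m\ell+b_{m+1}r^{m+1}-c\,r^m2^{-2k\alpha}+Cr^{m-1}h_k.$$
Choose the least $k$ with $2^{-k(1-\alpha)}\le\eta r$, for a small fixed $\eta$. Then $h_k\le C\eta r2^{-2k\alpha}$, so the last term is absorbed. For all $r\le1$,
$$|\Gamma_{\oplus r}|\le b_mr^m\ell+b_{m+1}r^{m+1}-c'r^{m+q}.$$

The first two terms on the right are the parallel volume of a segment of length $\ell$. Let $Z^0$ be the flat box $[0,\ell]\times[0,1]^{n-1}$ in $\mathbb R^d$. Over each point of $\mathbb R^{n-1}$, the sections of $Z_{\oplus r}$ and $Z^0_{\oplus r}$ are both empty or are parallel sets of $\Gamma$ and of the segment, with the same radius. Over $[0,1]^{n-1}$ this radius is $r$. Hence
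$$|Z_{\oplus r}|\le|Z^0_{\oplus r}|-c'r^{m+q}.$$

The sets $Z$ and $Z^0$ have the same $\mathcal H^n$-measure, and their relative boundaries have the same $\mathcal H^{n-1}$-measure. Moreover, $\kappa_Z=b_{m+1}/2$ a.e. on the relative boundary of $Z$, and $\kappa_Z=0$ elsewhere. Steiner's formula for $Z^0$ now gives
$$\Delta_r(Z,1)\le r\int_Z\kappa_Z\,d\mathcal H^{n-1}-c'r^q+O(r^2).$$

For the Boolean model, $p_r=1-\exp(-|Z_{\oplus r}|)$ and $\mathcal A_3=\lambda^2$. Therefore
$$\operatorname{Bias}(r)\le\mathcal B(x)r-c'r^q/b_m+o(r).$$
This proves (a) and the upper bound in (b). The lower bound follows from Theorem 3(a) and Proposition 6. By (2), for $\alpha<1/3$ and small $r$ the error $MSE_N(r)$ is then comparable to $r^{2q}+N^{-1}r^{-m}$, which gives the last assertion. □

## Appendix: sets with positive reach

Let $Z$ be compact, of dimension at most $n$ and reach larger than $R$. Let $\Sigma$ be the set of points of $Z$ at which the tangent cone is not an $n$-dimensional subspace.

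- **(F1)** The nearest point map $\pi_Z$ is 2-Lipschitz on $Z_{\oplus R/2}$. If $\operatorname{dist}(p,Z)<R$, then $p-\pi_Z(p)\in\operatorname{Nor}(Z,\pi_Z(p))$. If $v\in\operatorname{Nor}(Z,a)$ and $|v|<R$, then $\pi_Z(a+v)=a$ [12, 4.8].
- **(F2)** The cone $\operatorname{Tan}(Z,a)$ is convex, has dimension at most $n$, and is the limit of $(Z-a)/r$ as $r\downarrow0$. For $a,a'\in Z$ one has $\operatorname{dist}(a'-a,\operatorname{Tan}(Z,a))\le|a'-a|^2/(2R)$ [12, 4.8, 4.15, 4.18].
- **(F3)** The $n$-th curvature measure of a set of positive reach and dimension at most $n$ is the restriction of $\mathcal H^n$ to it. Curvature measures converge vaguely along sequences of sets with reach bounded below whose distance functions converge [12, 5.9, 6.14].
- **(F4)** The set $\Sigma$ is closed and is covered by finitely many $(n-1)$-dimensional Lipschitz graphs. The set $Z$ is covered by finitely many $n$-dimensional ones [18, Lemma 3.7, Corollary 5.5, Proposition 5.8].
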